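\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ts}{\theta^\star}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\Large\bf Boundary Crossing for Log-Concave Exponential Families:\\[1mm]
the Gaussian Boundary Holds in Every Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study exponential families of dimension $K$ in which a sum of $m$ sufficient statistics has a log-concave density. They include the tilts of any log-concave density, the normal model with unknown mean and variance, and all Gaussian graphical models. We prove that each of them obeys the Robbins--Siegmund boundary of the Gaussian location model. With probability at least $1-e^{-u}$, the log-likelihood ratio statistic regularized by $c\geq Cm$ pseudo-observations stays below $u+\frac K2\log(1+n/c)+CmK/c$ at all times $n$, where $C$ is a universal constant. We also show that the plain statistic has the exponential moments of $\chi^2_K/2$, at each fixed order in $(0,1)$, up to a factor $e^{O(mK/n)}$. The order of this error is optimal. There is no localization of the estimator, no condition number, and no relation between $n$ and $K$. In particular, the upper large deviations are those of Wilks' chi-square law as soon as $n/m\to\infty$, however large the dimension. Both results follow from a Laplace approximation that holds uniformly over the whole parameter space and in every dimension.

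\section{Sequential setup and notations}\label{sec:setup}

Let $\nu_0$ be a measure on a space $\mathcal X$ and let $F:\mathcal X\to\R^K$ be a statistic. They generate the exponential family
\[
\nu_\theta(dx)=e^{\langle\theta,F(x)\rangle-\psi(\theta)}\nu_0(dx),\qquad
\psi(\theta)=\log\int e^{\langle\theta,F\rangle}d\nu_0,\qquad \theta\in\Theta=\{\psi<\infty\}.
\]
A learner receives independent observations $X_1,X_2,\dots$ from $\nu_{\ts}$, where $\ts$ is unknown, and may act on them at any time. Unless stated otherwise, $\Pp$ and $\E$ refer to $\ts$. We write
\[
S_n=\sum_{i=1}^nF(X_i),\qquad L_n(\theta)=\langle\theta-\ts,S_n\rangle-n\big(\psi(\theta)-\psi(\ts)\big).
\]
The Bregman divergence of a convex function $\phi$ is $\B^\phi(x,x')=\phi(x')-\phi(x)-\langle x'-x,\nabla\phi(x)\rangle$. We abbreviate $\B=\B^\psi$, so that $\B(\theta,\theta')=\KL(\nu_\theta,\nu_{\theta'})$. If $\hat\theta_n$ is the maximum likelihood estimate, the log-likelihood ratio statistic is $\sup_\theta L_n(\theta)=n\B(\hat\theta_n,\ts)$.

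The probability that this statistic ever exceeds a given curve is a classical object of sequential analysis \cite{RS,Woodroofe,Lai}. It is the level of a sequential test and the error probability of a confidence sequence. It is also the delicate term in the regret analysis of bandit strategies such as \texttt{KL-ucb} \cite{CGMMS,Maillard}.

\paragraph{Conventions}
We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|$ the Hilbert--Schmidt norm of a matrix or tensor. The constants $C,C_0,C_1,N_0$, and those hidden in $O(\cdot)$ from now on, are universal. A random vector is \emph{isotropic} if it is centered with identity covariance.

\section{Boundary crossing probabilities for likelihood-based strategies}\label{sec:motivation}

A strategy can only use a boundary that does not depend on the unknown $\ts$. For the Gaussian location family $\mathcal N(\theta,I_K)$, the mixture method of Robbins and Siegmund \cite{RS} provides one (see \cite{APS} for the vector form). For all $c>0$ and $u\in\R$,
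\begin{equation}\label{eq:RS}
\Pp\Big\{\exists n:\ \frac{|S_n-n\ts|^2}{2(n+c)}\geq u+\frac K2\log\Big(1+\frac nc\Big)\Big\}\leq e^{-u}.
\end{equation}
For general families of dimension $K$, Maillard \cite{Maillard}, building on Lai \cite{Lai}, obtained finite-time bounds by comparing $\B$ with a quadratic form. This confines $\hat\theta_n$ to a region where $\nabla^2\psi$ is well conditioned, and the constants depend on that region. We ask whether \eqref{eq:RS} itself survives outside the Gaussian model.

\paragraph{Scope and focus of this work}
Some assumption is needed to control the likelihood ratio without localization. Consider the three-dimensional family $(1-p)\delta_0+p\,\mathcal N(\mu,\sigma^2)$. When exactly one of the first $n$ observations is non-zero, $\sup_\theta L_n(\theta)=\infty$. For $p=1/n$ this has probability at least $1/e$, so no finite threshold has a small level for every $\ts$.

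Our only assumption is log-concavity. It is qualitative and affine invariant, and it allows $\nabla^2\psi$ to degenerate or blow up. It excludes discrete families, which the localized bounds of \cite{Maillard} do cover.

\paragraph{High-level overview of the contribution}
\textbf{Theorem (Informal statement)} \emph{Suppose that $S_m$ has a log-concave density. Let $\hat\theta_{n,c}$ be the estimate obtained after adding $c\geq Cm$ pseudo-observations at $\ts$. Then, for every $K$ and $\ts$,}
\begin{align*}
\Pp\Big\{\exists n:\ (n+c)\B(\hat\theta_{n,c},\ts)\geq u+\frac K2\log\Big(1+\frac nc\Big)+\frac{CmK}{c}\Big\}&\leq e^{-u},\\
\Pp\big\{(n-Cm)\B(\hat\theta_n,\ts)\geq x\big\}&\leq\Big(\frac{2ex}{K}\Big)^{K/2}e^{-x}\qquad(n>Cm,\ x\geq K).
\end{align*}
The first line is \eqref{eq:RS} with one extra term, whose effect is that of changing $c$ by $O(m)$ inside the logarithm. The right-hand side of the second line is exactly the optimized Chernoff bound for $\chi^2_K/2$. Leaving the Gaussian model thus costs $O(m)$ observations, whatever the dimension.

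Section~\ref{sec:families} introduces the families and the results that we import. Section~\ref{sec:results} reviews earlier work and gives the precise statements. Section~\ref{sec:proof} proves the theorems and Section~\ref{sec:tuning} the corollaries.

\section{Log-concave exponential families, properties and examples}\label{sec:families}

\begin{definition}[Log-concave family]
The family is \emph{log-concave of order $m$} if $S_m$ has a log-concave density with respect to the Lebesgue measure of $\R^K$.
\end{definition}

Changing the parameter multiplies this density by a log-affine function. The property therefore holds under every parameter once it holds under one.

\smallskip\noindent{\bf Examples }
If $\nu_0$ has a log-concave density on $\R^K$ and $F(x)=x$, then $m=1$. This includes the maximum entropy distributions on any convex body.

For the model $\mathcal N(\mu,\Sigma)$ on $\R^d$, take $F(x)=(x,xx^\top)$. By Wishart's formula, $S_m=(a,A)$ has a density proportional to $\det(A-aa^\top/m)^{(m-d-2)/2}$ times a log-affine function, on the convex set $\{A\succ aa^\top/m\}$. The family thus has order $d+2$. Likewise, $\mathcal N(0,\Sigma)$ has order $d+1$.

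Restricting $\theta$ to an affine subspace replaces $F$ by a linear image, which preserves the order. Hence every Gaussian graphical model on $d$ vertices has order $d+2$, whether or not its graph is decomposable.

\subsection{Bregman divergence and empirical parameters}

An integrable log-concave function decays exponentially, so $\Theta$ is open. By the standard theory \cite{BN}, $\psi$ is then smooth, $\nabla^2\psi\succ0$, and $|\nabla\psi|\to\infty$ at the boundary of $\Theta$. Moreover, $\nabla\psi$ is a diffeomorphism onto the interior of the convex support of $F$.

\begin{definition}[Empirical parameters]
For $c>0$, we define $\hat\theta_{n,c}$ and $\hat\theta_n$ by
\[
\nabla\psi(\hat\theta_{n,c})=\frac{S_n+c\nabla\psi(\ts)}{n+c},\qquad \nabla\psi(\hat\theta_n)=\frac{S_n}{n}.
\]
\end{definition}

Almost surely, $\hat\theta_{n,c}$ exists for all $n\geq0$. So does $\hat\theta_n$ for $n\geq m$, because $S_n$ then has a density and the boundary of a convex set is negligible. The following identities are checked by expanding both sides:
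\begin{align}
L_n(\theta)&=n\B(\hat\theta_n,\ts)-n\B(\hat\theta_n,\theta),\label{eq:L}\\
L_n(\theta)-c\B(\ts,\theta)&=(n+c)\B(\hat\theta_{n,c},\ts)-(n+c)\B(\hat\theta_{n,c},\theta),\label{eq:Lc}\\
\B(\theta,\ts)&=\B(\theta,\theta')+\B(\theta',\ts)+\langle\theta'-\ts,\nabla\psi(\theta)-\nabla\psi(\theta')\rangle.\label{eq:three}
\end{align}
Finally, $J(d\theta)=\sqrt{\det\nabla^2\psi(\theta)}\,d\theta$ denotes the Jeffreys measure on $\Theta$, which may be infinite.

\subsection{Results on log-concave measures}

Log-concavity is preserved by products and linear images. We use the Pr\'ekopa--Leindler inequality \cite{BL} and the three results below.

\begin{itemize}
\item[(F1)] \emph{Quadratic forms} (Letwin \cite[Theorem 1.2]{Letwin}). If $Y$ is isotropic and log-concave and $M$ is symmetric, then $\Var(Y^\top MY)\leq8\|M\|^2$.
\item[(F2)] \emph{Slicing} (Klartag and Lehec \cite{KLslicing}). There is a universal $L\geq1$ such that every isotropic log-concave density on $\R^k$ is bounded by $L^k$.
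\item[(F3)] \emph{Variance inequality} (Brascamp and Lieb \cite{BL}). Under a probability density $e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\succ0$, we have $\Var(g)\leq\E\langle(\nabla^2\Phi)^{-1}\nabla g,\nabla g\rangle$ for all smooth square integrable $g$. A density equal to $e^{-t|y|^2/2}$ times a log-concave function has covariance at most $I/t$.
\end{itemize}

Fact (F1) extends the thin-shell theorem of \cite{KLshell}. With another universal constant in place of $8$, which would serve us equally well, it also follows from the Kannan--Lov\'asz--Simonovits inequality \cite{BKL}.

\section{Boundary crossing for $K$-dimensional log-concave families}\label{sec:results}

\subsection{Previous work}

Boundaries that do not depend on the parameter are known for one-dimensional families \cite{CGMMS} and their products \cite{KK}. At a fixed time, parameter-free bounds are known for the multinomial family \cite{Agrawal} and for logistic regression \cite{CPZ}. For general families, the results of \cite{Woodroofe,Lai} are asymptotic, with $K$ fixed. The finite-time bound of \cite[Theorem 3]{Maillard} is localized. Its prefactor contains a covering number and the ratio of the extreme eigenvalues of $\nabla^2\psi$, raised to a power proportional to $K$.

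The closest result is the following, written in our notations.

\begin{theorem}[Chowdhury, Saux, Maillard and Gopalan \cite{CSMG}]\label{thm:csmg}
Provided that the integrals are finite, let
\[
\gamma_{n,c}=\log\int_\Theta e^{-c\B(\ts,\theta)}d\theta-\log\int_\Theta e^{-(n+c)\B(\hat\theta_{n,c},\theta)}d\theta .
\]
Then $\Pp\{\exists n:(n+c)\B(\hat\theta_{n,c},\ts)\geq u+\gamma_{n,c}\}\leq e^{-u}$.
\end{theorem}

\noindent{\bf Discussion }
We borrow the regularized statistic from this theorem. Its threshold depends on the data and on $\ts$ through two $K$-dimensional integrals, which have to be computed family by family. For fixed $K$ and on compact sets, Laplace's method evaluates such integrals, and the Jeffreys measure makes the answer parameter-free \cite{CB}. The general high-dimensional versions of Laplace's method \cite{SM,Katsevich} and of Wilks' theorem \cite{Portnoy} require $K$ to be small compared with $n$. The results below need neither compactness nor a condition on $K$.

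\subsection{Main results and contributions}

There is a universal constant $C_0\geq1$ such that the following statements hold for every $K$, every log-concave family of order $m$, and every $\ts\in\Theta$. We put $c_0=C_0m$.

\begin{theorem}[The Gaussian boundary]\label{thm:main}
Let $c\geq c_0$ and $f_c(n)=\frac K2\log(1+n/c)+Kc_0/c$. For all $u\in\R$,
\begin{align}
\Pp\big\{\exists n\geq0:\ (n+c)\B(\hat\theta_{n,c},\ts)\geq u+f_c(n)\big\}&\leq e^{-u},\label{eq:main1}\\
\Pp\big\{\exists n>c:\ (n-c)\B(\hat\theta_n,\ts)\geq u+f_c(n)\big\}&\leq e^{-u}.\label{eq:main2}
\end{align}
Moreover, there is a positive martingale $(M_n)$ with $M_0=1$ such that, almost surely, for all $n$,
\begin{equation}\label{eq:mart}
\Big|(n+c)\B(\hat\theta_{n,c},\ts)-\frac K2\log\Big(1+\frac nc\Big)-\log M_n\Big|\leq\frac{Kc_0}{c}.
\end{equation}
\end{theorem}

\begin{theorem}[Chi-square exponential moments]\label{thm:mgf}
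If $\lambda\in(0,1)$ and $n\min\{\lambda,1-\lambda\}\geq c_0$, then
\[
\Big|\log\E\,e^{\lambda n\B(\hat\theta_n,\ts)}-\frac K2\log\frac1{1-\lambda}\Big|\leq\frac{Kc_0}{n\lambda(1-\lambda)}.
\]
\end{theorem}

Both theorems rest on a deterministic estimate. For real $s>0$ and $\theta_0\in\Theta$, define $a_s(\theta_0)$ and $b_s(\theta_0)$ by
\[
\int e^{-s\B(\theta_0,\theta)}J(d\theta)=\Big(\frac{2\pi}s\Big)^{K/2}e^{a_s(\theta_0)},\qquad
\int e^{-s\B(\theta,\theta_0)}J(d\theta)=\Big(\frac{2\pi}s\Big)^{K/2}e^{b_s(\theta_0)}.
\]

\begin{theorem}[Laplace's method in every dimension]\label{thm:laplace}
There is a universal $C$ such that, for all $s\geq Cm$,
\[
\sup_{\theta_0\in\Theta}\ \max\big\{|a_s(\theta_0)|,|b_s(\theta_0)|\big\}\leq\frac{CmK}{s}.
\]
\end{theorem}

\begin{remark}\label{rem:sharp}
The order $mK/s$ in Theorem~\ref{thm:laplace} cannot be improved, for any $m$ and $K$. The same is true of the order $mK/n$ in Theorem~\ref{thm:mgf} at fixed $\lambda$. Inequality \eqref{eq:main2} can fail when $c<m-2$. Appendix~\ref{app} gives the examples. We have not optimized $C_0$, and the value given by the proof is large.
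\end{remark}

\begin{remark}
By \eqref{eq:L}, Theorem~\ref{thm:laplace} says that the Jeffreys log-marginal likelihood is the maximized log-likelihood minus $\frac K2\log\frac n{2\pi}$, up to $O(mK/n)$. This holds for every sample of size $n\geq Cm$ for which $\hat\theta_n$ exists.
\end{remark}

We give three corollaries. The first concerns a constant level after a given time.

\begin{corollary}[Chi-square tails]\label{cor:tail}
For all $n>16c_0$ and $x\geq K$,
\[
\Pp\Big\{(n-16c_0)\sup_{j\geq n}\B(\hat\theta_j,\ts)\geq x\Big\}\leq\Big(\frac{2ex}K\Big)^{K/2}e^{-x}.
\]
Along any sequence of log-concave families, parameters and sample sizes with $K\to\infty$ and $n/m\to\infty$,
\[
\frac1K\log\Pp\big\{2n\B(\hat\theta_n,\ts)\geq zK\big\}\longrightarrow-\frac{z-1-\log z}{2}\qquad\text{for every }z>1 .
\]
\end{corollary}

The next two concern the boundaries used by \texttt{KL-ucb} and \texttt{KL-ucb+}.

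\begin{corollary}[Constant boundary]\label{cor:const}
For all $t>c_0$ and $x>K$,
\[
\Pp\big\{\exists n\in(c_0,t]:\ (n-c_0)\B(\hat\theta_n,\ts)\geq x\big\}\leq\Big(1+\log_2\frac t{c_0}\Big)\Big(\frac{164\,x}K\Big)^{K/2}e^{-x}.
\]
\end{corollary}

Let $\theta\mapsto\mu_\theta$ be a continuous real function, such as a mean reward, and let $\epsilon>0$. Put
\[
\mathcal K_n=\inf\{\B(\hat\theta_n,\theta):\mu_\theta>\mu_{\ts}-\epsilon\},
\]
and fix $\delta>0$ such that $\B(\theta,\ts)\leq\delta$ implies $\mu_\theta>\mu_{\ts}-\epsilon$.

\begin{corollary}[Boundary $\log(t/n)$]\label{cor:lai}
Let $A=2e^K\sum_{n\geq1}n(1+n/c_0)^{K/2}e^{-n\delta/4}$. For all $t>2c_0$,
\[
\Pp\big\{\exists n\in(2c_0,t):\ (n-2c_0)\mathcal K_n\geq\log(t/n)\big\}\leq\frac At\,e^{-\sqrt{c_0\delta\log(t/c_0)}}.
\]
\end{corollary}

\begin{remark}
This bound is summable in $t$ in every dimension. In \cite{Maillard}, summability is obtained for a localized event, with an extra term $\xi\log\log(t/n)$ in the boundary and $\xi>K/2-1$. We discount the sample size instead, as Cowan, Honda and Katehakis \cite{CHK} do for normal rewards.
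\end{remark}

\noindent{\bf Discussion regarding the proof technique }
Take $m=1$. The integrals of Theorem~\ref{thm:laplace} are carried by points at Fisher distance about $\sqrt{K/s}$ from $\theta_0$. When $s\ll K$, this is far outside the range of a Taylor expansion at $\theta_0$, so we proceed differently.

\noindent-{\bf Differentiating in the sample size }
The second derivative in $s$ of a log-Laplace integral is a variance. We compute this variance by integrating by parts along the Newton vector field. The only fourth derivative that survives is a full trace. It enters through Abreu's expression for the scalar curvature of a toric metric \cite{Abreu}, and (F1) bounds it by $O(K)$. The upper bound \eqref{eq:varup} is a consequence of the dimensional Brascamp--Lieb inequality of \cite{BGG}; we include a short proof.

\noindent-{\bf Determinants }
To handle the Jeffreys weight, we show that shrinking the covariance determinant of a log-concave measure has a definite cost in relative entropy. The argument follows the covariance along a deterministic analogue of Eldan's localization \cite{Eldan}, with a spectral test function in the spirit of \cite{Guan}. A device of Bobkov and Ledoux \cite{BoL} turns this into an exponential moment bound.

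\noindent-{\bf Duality }
All the conditions that we use are stable under the Legendre transform, as self-concordance is for the entropic barrier \cite{BE}. One proof therefore covers both $a_s$ and $b_s$. Combining the two integrals gives Theorem~\ref{thm:mgf} without a local limit theorem.

\section{Analysis of boundary crossing probabilities: proof of the theorems}\label{sec:proof}

Section~\ref{sub:det} proves the determinant inequality. Section~\ref{sub:pot} reduces Theorem~\ref{thm:laplace} to a statement about convex functions. Section~\ref{sub:ibp} treats the integral without the Jeffreys weight, and Section~\ref{sub:weight} restores the weight. Section~\ref{sub:combine} deduces Theorems~\ref{thm:main} and~\ref{thm:mgf}.

\subsection{Lower deviations and determinants}\label{sub:det}

\begin{lemma}[Lower deviations of the norm]\label{lem:lower}
Let $Y$ be symmetric, isotropic and log-concave in $\R^k$. For $0\leq t\leq e^{-8}$,
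\[
\log\E\,e^{-t|Y|^2/2}\leq-\frac{kt}2+4kt^2 .
\]
\end{lemma}

\begin{proof}
Reweight the law of $Y$ by $e^{-t|y|^2/2}$, and use the subscript $t$ for the resulting probability. It is centered and log-concave. Its covariance $A_t$ satisfies $A_0=I$ and $\frac d{dt}A_t=-\frac12\Cov_t(|Y|^2,YY^\top)$. By (F3) and (F1),
\[
A_t\preceq I/t,\qquad \Var_t(Y^\top MY)\leq8\|A_t^{1/2}MA_t^{1/2}\|^2 .
\]
The function $h=(\log_+)^2$ is of class $C^1$ on $(0,\infty)$, and $zh'(z)=2\log_+z$. Let $\Psi(t)=\tr h(A_t)$. By the Cauchy--Schwarz inequality,
\[
\Psi'(t)=-\tfrac12\Cov_t\big(|Y|^2,Y^\top h'(A_t)Y\big)\leq4\|A_t\|\,\|A_th'(A_t)\|=8\|A_t\|\sqrt{\Psi(t)} .
\]
Let $R=\sup_{t\leq e^{-8}}\|A_t\|$, which is finite by continuity. Since $\Psi(0)=0$, we get $\sqrt{\Psi(t)}\leq4Rt$ for $t\leq e^{-8}$.

By convexity of the exponential on $[0,\log(1/t)]$, every $z\in(0,1/t]$ satisfies
\[
z\leq1+\frac{\log_+z}{t\log(1/t)}\leq1+\frac{\log_+z}{8t}.
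\]
Applied to the eigenvalues of $A_t$, this gives $\|A_t\|\leq\sqrt k+\sqrt{\Psi(t)}/(8t)\leq\sqrt k+R/2$. Hence $R\leq2\sqrt k$.

The function $t\mapsto\log\E e^{-t|Y|^2/2}$ vanishes at $0$ and has slope $-k/2$ there. Its second derivative is $\frac14\Var_t|Y|^2\leq2R^2\leq8k$, which concludes the proof.
\end{proof}

\begin{lemma}[Determinant inequality]\label{lem:det}
There is a universal $C_1$ such that, for all log-concave probability densities $p,q$ on $\R^K$ and all $N\geq C_1$,
\[
\log\det\Cov(p)-\log\det\Cov(q)\leq N\,\KL(q,p)+\frac{C_1K}N .
\]
\end{lemma}

\begin{proof}
By affine invariance we may assume that $p$ is isotropic. Let $D=\KL(q,p)$, and let $z_1,\dots,z_K$ be the eigenvalues of $\Cov(q)$. We must bound $\sum_i\log(1/z_i)$.

Let $P$ be the orthogonal projection onto the span of the eigenvectors with $z_i<1$, and let $Y=P(X-X')/\sqrt2$. If $(X,X')\sim p\otimes p$, then $Y$ satisfies the assumptions of Lemma~\ref{lem:lower} in the range of $P$. If $(X,X')\sim q\otimes q$, then $|Y|^2$ has mean $\sum_{z_i<1}z_i$. The Donsker--Varadhan inequality gives
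\[
-\tfrac t2\,\E_{q\otimes q}|Y|^2\leq2D+\log\E_{p\otimes p}\,e^{-t|Y|^2/2}.
\]
Therefore
\begin{equation}\label{eq:moderate}
\sum_i(1-z_i)_+\leq\frac{4D}t+8Kt\qquad\text{for }0<t\leq e^{-8}.
\end{equation}

Next let $z_0=(2\pi eL^2)^{-2}$, and project $p$ and $q$ onto the span of the eigenvectors with $z_i<z_0$. Projection does not increase relative entropy. The projection of $p$ obeys (F2), and the projection of $q$ has at most the entropy of a Gaussian with the same covariance. Hence
\[
D\geq\frac12\sum_{z_i<z_0}\Big(\log\frac1{z_i}-\log(2\pi eL^2)\Big)\geq\frac14\sum_{z_i<z_0}\log\frac1{z_i}.
\]
For $z\geq z_0$ we have $\log(1/z)\leq(1-z)_+/z_0$. Together with \eqref{eq:moderate}, this gives
\[
\sum_i\log\frac1{z_i}\leq4D+\frac1{z_0}\Big(\frac{4D}t+8Kt\Big).
\]
We conclude by taking $t=8/(z_0N)$, which is allowed for $N\geq8e^8/z_0$.
\end{proof}

\subsection{Reduction to admissible potentials}\label{sub:pot}

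\begin{definition}[Admissible potential]
Let $\phi$ be a smooth function on an open convex set $\Omega\ni0$ of $\R^K$, with Hessian $H\succ0$, such that $|\nabla\phi|\to\infty$ at every boundary point of $\Omega$. Assume $\phi(0)=0$, $\nabla\phi(0)=0$ and $H(0)=I$. Write $\ell=\log\det H$ and $T=\nabla^3\phi$, and let $T[v]$ be the matrix $(\sum_kT_{ijk}v_k)_{i,j}$. We call $\phi$ \emph{admissible} if the following three conditions hold. The first two are required at every point, in linear coordinates in which $H=I$ at that point.
\begin{itemize}
\item[(A1)] $\|T[v]\|^2\leq8|v|^2$ for all $v$.
\item[(A2)] $|\sum_{i,j}\partial_{iijj}\phi|\leq30K$.
\item[(A3)] $\ell(x')-\ell(x)\leq N\B^\phi(x,x')+C_1K/N$ for all $x,x'\in\Omega$ and $N\geq C_1$.
\end{itemize}
\end{definition}

In such coordinates $\langle\nabla\ell,v\rangle=\tr T[v]$, so (A1) implies
\begin{equation}\label{eq:traces}
|\nabla\ell|^2\leq8K,\qquad\|T\|^2\leq8K .
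\end{equation}

Fix $\theta_0\in\Theta$. We use the variable $x=(m\nabla^2\psi(\theta_0))^{1/2}(\theta-\theta_0)$, and set $\Lambda(x)=m\B(\theta_0,\theta)$ and $y=\nabla\Lambda(x)$. The Legendre transform of $\Lambda$ is $\Lambda^*(y)=\langle x,y\rangle-\Lambda(x)=m\B(\theta,\theta_0)$. Since $\nabla^2\Lambda^*(y)=\nabla^2\Lambda(x)^{-1}$,
\begin{equation}\label{eq:jeff}
m^{K/2}J(d\theta)=\sqrt{\det\nabla^2\Lambda(x)}\,dx=\sqrt{\det\nabla^2\Lambda^*(y)}\,dy .
\end{equation}

\begin{lemma}[Duality]\label{lem:adm}
Both $\Lambda$ and $\Lambda^*$ are admissible.
\end{lemma}

\begin{proof}
The normalization at $0$ is clear. The boundary condition holds for $\Lambda$, and passes to $\Lambda^*$ by \cite[Theorem 26.5]{Rock}. The function $\Lambda$ is the log-Laplace transform of $S_m$, standardized under $\theta_0$. Its derivatives at $x$ are therefore the cumulants of the tilted law $p_x$, which is log-concave.

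Fix $x$ and choose coordinates in which $\nabla^2\Lambda(x)=I$. Let $Y$ be a centered copy of $p_x$, so that $Y$ is isotropic. For $M=T[v]=\E[\langle v,Y\rangle YY^\top]$, (F1) gives
\[
\|M\|^2=\Cov(\langle v,Y\rangle,Y^\top MY)\leq\sqrt8\,|v|\,\|M\|,
\]
which is (A1). Also $\sum_{i,j}\partial_{iijj}\Lambda=\Var|Y|^2-2K\in[-2K,6K]$, which gives (A2).

In the dual coordinates $\nabla^2\Lambda^*(y)=I$. Differentiating $\nabla^2\Lambda^*(y)=\nabla^2\Lambda(x)^{-1}$ twice yields $\nabla^3\Lambda^*=-T$ and
\[
\partial_{ijkl}\Lambda^*=-\partial_{ijkl}\Lambda+\sum_r(T_{ijr}T_{klr}+T_{ikr}T_{jlr}+T_{ilr}T_{jkr}).
\]
Thus $\Lambda^*$ satisfies (A1). By \eqref{eq:traces}, $|\sum_{i,j}\partial_{iijj}\Lambda^*|\leq6K+|\nabla\ell|^2+2\|T\|^2\leq30K$, where $\ell$ and $T$ refer to $\Lambda$.

Since $\B^\Lambda(x,x')=\KL(p_x,p_{x'})$, condition (A3) for $\Lambda$ is Lemma~\ref{lem:det} with $q=p_x$ and $p=p_{x'}$. For $y'=\nabla\Lambda(x')$ we have $\B^{\Lambda^*}(y',y)=\B^\Lambda(x,x')$, and the log-determinant changes sign under duality. So (A3) for $\Lambda^*$ at $(y',y)$ is the same inequality as (A3) for $\Lambda$ at $(x,x')$.
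\end{proof}

\subsection{Integration by parts}\label{sub:ibp}

Let $\phi$ be admissible. For real $N>0$, let $Z_N=\int_\Omega e^{-N\phi}dx$, and let $\E_N$, $\Var_N$, $\Cov_N$ refer to the density $e^{-N\phi}/Z_N$.

\begin{lemma}[Unweighted Laplace integral]\label{lem:flat}
There is a universal $N_0\geq C_1$ such that, for $N\geq N_0$,
\[
\log Z_N=\frac K2\log\frac{2\pi}N+O\Big(\frac KN\Big),\qquad
\E_N\phi=\frac K{2N}+O\Big(\frac K{N^2}\Big),\qquad
\E_N\ell=O\Big(\frac KN\Big).
\]
Moreover, $\E_N\langle x-x_0,\nabla\phi(x)\rangle=K/N$ for every $x_0\in\R^K$.
\end{lemma}

\begin{proof}
For a vector field $U$ with Jacobian matrix $DU$, put $\A U=N\langle\nabla\phi,U\rangle-\dv U$. Direct differentiation gives
\[
\A(gU)=g\,\A U-\langle\nabla g,U\rangle,\qquad
\A\big((\A U)U+(DU)U\big)=(\A U)^2-NU^\top HU-\tr\big((DU)^2\big).
\]
Integration by parts shows that $\E_N\A U=0$. Applied to the two fields above, it yields
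\begin{equation}\label{eq:ibp}
\Cov_N(g,\A U)=\E_N\langle\nabla g,U\rangle,\qquad
\Var_N(\A U)=\E_N\big[NU^\top HU+\tr\big((DU)^2\big)\big].
\end{equation}
By Lemma~\ref{lem:growth} in the appendix, together with (A1) and (A2), every function and field used below is bounded by a multiple of $e^{C\phi}$. The multiple may depend on $K$ and $N$, but the exponent $C$ is universal. For $N\geq N_0$, all the integrals thus converge, and by the same lemma there are no boundary terms.

\smallskip\noindent{\bf Step 1: the Newton field. }
Let $V=H^{-1}\nabla\phi$ and $W=H^{-1}\nabla\ell$. Then $DV=I-H^{-1}T[V]$ and $\dv V=K-\langle\nabla\ell,V\rangle$. In coordinates where $H=I$ at the point considered,
\[
\dv W=\sum_{i,j}\partial_{iijj}\phi-\|T\|^2-|\nabla\ell|^2,\qquad
\tr\big((DV)^2\big)=K-2\langle\nabla\ell,V\rangle+\|T[V]\|^2 .
\]
By (A2) and \eqref{eq:traces}, $|\dv W|\leq46K$. By (A1), the last term of the second formula lies between $0$ and $8\langle\nabla\phi,V\rangle$.

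The key observation is that $\langle\nabla\ell,V\rangle=\langle\nabla\phi,W\rangle$. The identities $\E_N\A W=0$ and $\E_N\A V=0$ then give in turn
\[
\beta:=\E_N\langle\nabla\ell,V\rangle=\frac1N\E_N\dv W=O\Big(\frac KN\Big),\qquad
\alpha:=N\E_N\langle\nabla\phi,V\rangle=K-\beta .
\]
From \eqref{eq:ibp} we obtain
\begin{equation}\label{eq:newton}
\Cov_N(N\phi,\A V)=\alpha,\qquad\Cov_N(\ell,\A V)=\beta,\qquad\Var_N(\A V)=2K+O(K/N).
\end{equation}

\smallskip\noindent{\bf Step 2: an upper bound on $\sigma^2:=\Var_N(N\phi)$. }
The identity $\E_N\A U=0$ for $U(x)=x-x_0$ is the last claim of the lemma. Now take $U(x)=x$ and put $\gamma=N\E_N[x^\top Hx]$. By \eqref{eq:ibp}, $\Cov_N(N\phi,\A U)=K$ and $\Var_N(\A U)=\gamma+K$. The function $g=N\phi-\frac12\A U$ has gradient $\frac N2(\nabla\phi-Hx)$, so (F3) gives
\[
\sigma^2-K+\frac{\gamma+K}4=\Var_N(g)\leq\frac{\alpha-2K+\gamma}4 .
\]
The term $\gamma$ cancels, leaving
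\begin{equation}\label{eq:varup}
\sigma^2\leq\frac{K+\alpha}4=\frac K2+O\Big(\frac KN\Big).
\end{equation}

\smallskip\noindent{\bf Step 3: the matching lower bound. }
Let $G=N\phi-\frac12\A V$. By \eqref{eq:newton},
\[
0\leq\Var_N(G)=\sigma^2-\alpha+\tfrac14\Var_N(\A V)=\sigma^2-\frac K2+O\Big(\frac KN\Big).
\]
With \eqref{eq:varup}, this shows both that $\sigma^2=K/2+O(K/N)$ and that $\Var_N(G)=O(K/N)$. By (F3) and \eqref{eq:traces}, $\Var_N(\ell)\leq8K/N$. The Cauchy--Schwarz inequality now gives
\[
\Cov_N(\ell,N\phi)=\frac\beta2+\Cov_N(\ell,G)=O\Big(\frac KN\Big).
\]

\smallskip\noindent{\bf Step 4: integration in $N$. }
Differentiating under the integral sign, we find
\[
\frac d{dN}\E_N\phi=-\frac{\sigma^2}{N^2}=-\frac K{2N^2}+O\Big(\frac K{N^3}\Big),\qquad
\frac d{dN}\E_N\ell=-\Cov_N(\ell,\phi)=O\Big(\frac K{N^2}\Big).
\]
For fixed $\phi$ and $N\to\infty$, the classical Laplace method gives $\E_N\phi\to0$, $\E_N\ell\to\ell(0)=0$ and $(N/2\pi)^{K/2}Z_N\to1$. Integrating from $N$ to $\infty$ proves the estimates on $\E_N\phi$ and $\E_N\ell$. Finally, the derivative of $\log Z_N+\frac K2\log\frac N{2\pi}$ is $\frac K{2N}-\E_N\phi=O(K/N^2)$, and one more integration concludes the proof.
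\end{proof}

\subsection{Restoring the Jeffreys weight}\label{sub:weight}

\begin{lemma}[Exponential moment of the determinant]\label{lem:weight}
If $\phi$ is admissible and $N\geq N_0$, then $\log\E_Ne^{\ell/2}=O(K/N)$.
\end{lemma}

\begin{proof}
Let $g=\ell/2$ and $a=C_1K/N$. By Jensen's inequality and Lemma~\ref{lem:flat}, it suffices to show that $\log\E_Ne^g\leq\E_Ng+a$.

We work on the compact convex set $\Omega_R=\{\phi\leq R\}$, and write $\E^R$ for $\E_N$ conditioned on this set. As $\tau\to0$,
\[
D_\tau(x,x'):=\frac{(1-\tau)\phi(x)+\tau\phi(x')-\phi((1-\tau)x+\tau x')}{\tau(1-\tau)}\longrightarrow\B^\phi(x,x')
\]
uniformly on $\Omega_R\times\Omega_R$. By (A3), there are numbers $a_\tau\to a$ such that $g(x')-g(x)\leq ND_\tau(x,x')+a_\tau$ on this set. Equivalently,
\[
\Big(e^{-\tau(g(x)+a_\tau)-N\phi(x)}\Big)^{1-\tau}\Big(e^{(1-\tau)g(x')-N\phi(x')}\Big)^{\tau}\leq e^{-N\phi((1-\tau)x+\tau x')}.
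\]
The Pr\'ekopa--Leindler inequality yields
\[
(1-\tau)\log\E^Re^{-\tau(g+a_\tau)}+\tau\log\E^Re^{(1-\tau)g}\leq0 .
\]
Dividing by $\tau$ and letting $\tau\to0$, we obtain $\log\E^Re^g\leq\E^Rg+a$. It remains to let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Let $N=s/m\geq N_0$. By \eqref{eq:jeff}, the two integrals equal $m^{-K/2}Z_N\E_Ne^{\ell/2}$, with $\phi=\Lambda$ and $\phi=\Lambda^*$ respectively. By Lemmas~\ref{lem:adm}, \ref{lem:flat} and~\ref{lem:weight}, each is $(2\pi/s)^{K/2}e^{O(mK/s)}$.
\end{proof}

\subsection{Combining the different steps}\label{sub:combine}

In the two proofs below, $C_0$ is taken large enough to absorb the universal constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every probability $\pi$ on $\Theta$, the mixture $\int e^{L_n(\theta)}\pi(d\theta)$ is a positive martingale started at $1$. By Ville's inequality, it reaches $e^u$ with probability at most $e^{-u}$. We use two choices of $\pi$, which are normalizable by Theorem~\ref{thm:laplace}.

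\smallskip\noindent{\bf The regularized statistic. }
Let $M_n$ be the mixture for $\pi(d\theta)\propto e^{-c\B(\ts,\theta)}J(d\theta)$. By \eqref{eq:Lc},
\[
\log M_n=(n+c)\B(\hat\theta_{n,c},\ts)-\frac K2\log\frac{n+c}c+a_{n+c}(\hat\theta_{n,c})-a_c(\ts).
\]
Theorem~\ref{thm:laplace} gives \eqref{eq:mart}, and \eqref{eq:main1} follows.

\smallskip\noindent{\bf The plain statistic. }
Let $M'_n$ be the mixture for $\pi(d\theta)\propto e^{-c\B(\theta,\ts)}J(d\theta)$. Fix $n>c$ and set $N=(n+c)/m$. We use the coordinates of Section~\ref{sub:pot} with $\theta_0=\hat\theta_n$, and denote by $x^\star$ the image of $\ts$. By \eqref{eq:L}, and by \eqref{eq:three} with $\theta'=\hat\theta_n$,
\[
L_n(\theta)-c\B(\theta,\ts)=(n-c)\B(\hat\theta_n,\ts)-N\Lambda(x)+\frac cm\Big[2\Lambda(x)-\langle x-x^\star,\nabla\Lambda(x)\rangle\Big].
\]
By Lemma~\ref{lem:flat} with $\phi=\Lambda$, the bracket has $\E_N$-mean $O(K/N^2)$, whatever the value of $x^\star$. (That $x^\star$ drops out is the identity of Diaconis and Ylvisaker \cite{DY}.) Also $c/m\leq N$. By \eqref{eq:jeff} and Jensen's inequality under $\E_N$,
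\begin{align*}
\log\int e^{L_n(\theta)-c\B(\theta,\ts)}J(d\theta)
&\geq(n-c)\B(\hat\theta_n,\ts)+\log\frac{Z_N}{m^{K/2}}+\frac12\E_N\ell-\frac{CK}N\\
&=(n-c)\B(\hat\theta_n,\ts)+\frac K2\log\frac{2\pi}{n+c}+O\Big(\frac{mK}{n+c}\Big).
\end{align*}
The normalizing constant of $\pi$ is $(2\pi/c)^{K/2}e^{b_c(\ts)}$. Hence $\log M'_n\geq(n-c)\B(\hat\theta_n,\ts)-f_c(n)$, which proves \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
Let $s=\lambda n$ and $r=(1-\lambda)n$. For $\theta\in\Theta$, put
\[
\theta_\lambda=\lambda\theta+(1-\lambda)\ts,\qquad R(\theta)=\lambda\psi(\theta)+(1-\lambda)\psi(\ts)-\psi(\theta_\lambda).
\]
Then $\E e^{\lambda L_n(\theta)}=e^{-nR(\theta)}$. Integrating against $J$, and using \eqref{eq:L} and Tonelli's theorem, we get
\begin{equation}\label{eq:first}
\Big(\frac{2\pi}s\Big)^{K/2}\E\Big[e^{s\B(\hat\theta_n,\ts)+a_s(\hat\theta_n)}\Big]=\int e^{-nR(\theta)}J(d\theta).
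\end{equation}
The function $R$ need not be convex, so Lemma~\ref{lem:flat} does not apply to it. We use instead the identity
\[
nR(\theta)+n\B(\theta',\theta_\lambda)=s\B(\theta',\theta)+r\B(\theta',\ts),
\]
which holds for all $\theta,\theta'\in\Theta$. Exponentiate the opposite of each side and integrate against $J\otimes J$, starting with $\theta'$ on the left and with $\theta$ on the right. This gives
\begin{equation}\label{eq:second}
\Big(\frac{2\pi}n\Big)^{K/2}\int e^{-nR(\theta)+b_n(\theta_\lambda)}J(d\theta)=\Big(\frac{2\pi}s\Big)^{K/2}\int e^{-r\B(\theta',\ts)+a_s(\theta')}J(d\theta').
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second},
\[
\Big|\log\E e^{s\B(\hat\theta_n,\ts)}-\frac K2\log\frac nr\Big|\leq2\sup_\Theta|a_s|+\sup_\Theta|b_n|+|b_r(\ts)|\leq2CmK\Big(\frac1s+\frac1r\Big).
\]
This is the claim, since $1/s+1/r=1/(n\lambda(1-\lambda))$.
\end{proof}

\section{Fine-tuned bounds}\label{sec:tuning}

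In this section we write $\B_n=\B(\hat\theta_n,\ts)$.

\subsection{Proof of Corollary~\ref{cor:tail}}

Let $r=nK/(2x)+c_0$. Then $c_0\leq r\leq9n/16$, so that $n-r\geq\max\{c_0,r/2\}$. Theorem~\ref{thm:mgf} with $\lambda=1-r/n$ gives
\[
\log\E e^{(n-r)\B_n}\leq\frac K2\log\frac nr+\frac{3Kc_0}r\leq\frac K2\log\frac{2x}K+\frac{6c_0x}n .
\]
The variable $\B_j$ is a convex function of the reverse martingale $S_j/j$. Hence $(e^{(n-r)\B_j})_{j\geq n}$ is a reverse submartingale, as in \cite{MR}. On the event under study,
\[
(n-r)\sup_{j\geq n}\B_j\geq x\Big(1-\frac rn\Big)\Big(1+\frac{16c_0}n\Big)\geq x-\frac K2+\frac{6c_0x}n .
\]
Doob's maximal inequality proves the first claim.

For the second claim, Theorem~\ref{thm:mgf} shows that $K^{-1}\log\E e^{\lambda n\B_n}\to-\frac12\log(1-\lambda)$ for every $\lambda\in(0,1)$. Markov's inequality at $\lambda=1-1/z$ gives the upper bound. For the lower bound, take $z'>z$ and tilt $\Pp$ by $e^{\lambda n\B_n}$ with $\lambda=1-1/z'$. Markov's inequality at exponents close to $\lambda$, on either side, shows that $2n\B_n/K\to z'$ in probability under the tilted law. Undoing the tilt, we get
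\[
\liminf\frac1K\log\Pp\{2n\B_n\geq zK\}\geq-\frac{z'-1-\log z'}2 .
\]
We conclude by letting $z'$ decrease to $z$. \qed

\subsection{Proof of Corollary~\ref{cor:const}}

Suppose that $(n-c_0)\B_n\geq x$ for some $n\in(c_0,t]$. Let $c$ be the largest number of the form $2^jc_0$, $j\geq0$, that does not exceed $\max\{c_0,nK/x\}$. Then $c<n$ and $1+n/c\leq3x/K$. Moreover $(n-c)\B_n\geq x-K$. This is clear if $c=c_0$, and otherwise it follows from $n-c\geq(1-K/x)n$.

The event in \eqref{eq:main2} therefore occurs for this $c$, with $u=x-2K-\frac K2\log(3x/K)$. There are at most $1+\log_2(t/c_0)$ possible values of $c$, and $3e^4\leq164$. A union bound concludes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:lai}}

Fix $n\in(2c_0,t)$ and suppose that $(n-2c_0)\mathcal K_n\geq\log(t/n)$. Then $\mathcal K_n>0$, so $\B_n>\delta$. Some $\theta'$ on the segment $[\ts,\hat\theta_n]$ thus satisfies $\B(\theta',\ts)=\delta$. In \eqref{eq:three} with $\theta=\hat\theta_n$, the inner product is non-negative by monotonicity of $\nabla\psi$. Hence $\B_n\geq\mathcal K_n+\delta$. With $z=n/c_0$, it follows that
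\[
(n-c_0)\B_n\geq\Big(1+\frac1z\Big)\log\frac tn+\frac{n\delta}2 .
\]
By \eqref{eq:main2} with $c=c_0$, this has probability at most
\[
e^K(1+z)^{K/2}\,\frac nt\,z^{1/z}\exp\Big(-\frac{\log(t/c_0)}z-\frac{zc_0\delta}2\Big).
\]
We have $z^{1/z}\leq2$ and $\log(t/c_0)/z+zc_0\delta/4\geq\sqrt{c_0\delta\log(t/c_0)}$. Summing over $n$ gives the result. \qed

\section*{Conclusion}

For log-concave exponential families, the Gaussian thresholds for the likelihood ratio are valid at all times and for all parameters, up to a correction worth $O(m)$ observations. Neither localization nor a sample size that grows with the dimension is needed.

Two questions remain open. The error in Theorem~\ref{thm:mgf} deteriorates as $\lambda\to0$, and we do not know whether it can be replaced by $O(mK\lambda/(n(1-\lambda)))$. Practical use of the thresholds would also require a reasonable numerical value of $C_0$.

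\appendix
\section{Technical details}\label{app}

\begin{lemma}[Growth and boundary terms]\label{lem:growth}
Let $\phi$ be admissible. Then $|x|$, $|\nabla\phi(x)|$ and the eigenvalues of $H(x)$ and $H(x)^{-1}$ are at most $Ce^{C\phi(x)}$. The sets $\{\phi\leq R\}$ are compact in $\Omega$, and $Z_N<\infty$ for all $N>0$. If $U$ is a smooth vector field such that $\A U$ and $|U|\,|\nabla\phi|$ are $\E_N$-integrable, then $\E_N\A U=0$.
\end{lemma}

\begin{proof}
Fix $x\neq0$ in $\Omega$. For $t\in[0,1]$, let
\[
h(t)=\phi(tx),\qquad \rho(t)=\int_0^t\sqrt{h''},\qquad \omega=\frac{h'}{\sqrt{h''}}=\frac{dh}{d\rho}\geq0 .
\]
By (A1), $|h'''|\leq\sqrt8\,(h'')^{3/2}$, so $d\omega/d\rho\geq1-\sqrt2\,\omega$. Since $\omega(0)=0$, we get $\omega\geq(1-e^{-\sqrt2\rho})/\sqrt2$, and then $h\geq\rho/\sqrt2-1/2$. Hence $\rho_1:=\rho(1)\leq\sqrt2\,\phi(x)+1$.

By (A1) again, $|\frac d{dt}\log(v^\top H(tx)v)|\leq\sqrt8\,\rho'(t)$ for every $v\neq0$. The eigenvalues of $H$ thus lie in $[e^{-3\rho_1},e^{3\rho_1}]$ along the segment $[0,x]$. It follows that $|x|\leq\rho_1e^{3\rho_1/2}$ and $|\nabla\phi(x)|\leq e^{3\rho_1}|x|$. This proves the growth bounds.

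These bounds show that $\{\phi\leq R\}$ is bounded. They also show that it has no limit point on $\partial\Omega$, where $|\nabla\phi|$ blows up. It is therefore compact. By convexity $\phi$ then grows at least linearly, and so $Z_N<\infty$.

Finally, let $\chi$ be smooth and compactly supported on $\R$, with $\chi=1$ near $0$. Ordinary integration by parts gives
\[
\E_N\big[\chi(\phi/R)\,\A U\big]=R^{-1}\,\E_N\big[\chi'(\phi/R)\langle\nabla\phi,U\rangle\big].
\]
We let $R\to\infty$ and use dominated convergence.
\end{proof}

\paragraph{The examples of Remark~\ref{rem:sharp}}
Consider $K$ independent gamma variables of shape $1/m$ with unknown rates. This family has order $m$. Let
\[
I(N)=\int_0^\infty e^{-N(z-1-\log z)}\frac{dz}z=e^NN^{-N}\Gamma(N)=\sqrt{\frac{2\pi}N}\;e^{\varepsilon(N)},
\]
where $\varepsilon(N)\sim1/(12N)$ by Stirling's formula. In each coordinate, $m\B=z-1-\log z$ and $J=m^{-1/2}dz/z$, where $z$ is a ratio of rates. Therefore $a_s=b_s=K\varepsilon(s/m)\sim mK/(12s)$ as $s/m\to\infty$.

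Each coordinate of $S_n$, divided by its mean, has density $e^{-N(z-1-\log z)}/(zI(N))$ with $N=n/m$. So $\E e^{\lambda n\B(\hat\theta_n,\ts)}=(I((1-\lambda)N)/I(N))^K$. For fixed $\lambda$ and $n/m\to\infty$, the error in Theorem~\ref{thm:mgf} is thus
\[
K\varepsilon((1-\lambda)N)-K\varepsilon(N)\sim\frac{\lambda}{1-\lambda}\cdot\frac{mK}{12n}.
\]

Now consider $\mathcal N(0,\Sigma)$ on $\R^d$, which has order $m=d+1$, with true covariance $I$. For $n\geq m$, the matrix $S_n$ has a density proportional to $(\det A)^{(n-d-1)/2}e^{-\tr A/2}$, and
\[
2\B(\hat\theta_n,\ts)=\tr(S_n/n)-\log\det(S_n/n)-d .
\]
Hence $\E e^{(n-r)\B(\hat\theta_n,\ts)}$ is proportional to $\int_{A\succ0}(\det A)^{(r-d-1)/2}e^{-r\tr A/(2n)}dA$, which is infinite for $r=d-1$. If \eqref{eq:main2} held for all $u$, this moment would be finite for every $r>c$. So \eqref{eq:main2} fails when $c<d-1=m-2$.

\end{document}
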